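# Online POMDP Planning with Deterministic Guarantees Beyond Trajectory Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans under partial observability can examine only a small part of its possible futures. Barenboim and Indelman showed how to bound the resulting error with certainty. The width of their bounds is governed by the probability of the omitted trajectories, so a narrow interval requires a tree that covers almost all of the probability mass. We remove this requirement by reweighting the retained states and observations and certifying the reweighted model directly. For every finite POMDP, we deterministically construct a simplified POMDP, an interval of width $\varepsilon$ containing the optimal value, and an $\varepsilon$-optimal policy. The numbers of states and observations per node are polynomial in the horizon, the logarithm of the number of actions, $1/\varepsilon$, and a measure $D$ of how informative the sensors are. They have no other dependence on the state and observation spaces. The construction takes time polynomial in the model size, multiplied by a factor exponential in these parameters. We show that eliminating this exponential dependence would imply new circuit lower bounds.

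## 1 Introduction

Autonomous systems must often act without knowing the state of their surroundings. Partially Observable Markov Decision Processes (POMDPs) describe such problems, but an exact solution must account for every state in each belief and every observation after each action. Online solvers therefore search a tree that contains only some of them.

Two kinds of guarantee relate this tree to the original problem. Sampling guarantees permit trees whose size does not depend on the numbers of states and observations, but they can fail on a given run. Deterministic guarantees hold on every run. The main theorem of Barenboim and Indelman [1] provides one by assigning extreme values to all omitted trajectories. When the prior or the sensor noise is diffuse, a small tree has almost no probability, and this interval is almost vacuous.

In this paper, we show that a small tree and a deterministic guarantee can be had together. A retained state or observation may stand in for many omitted ones, and the error of doing so can be certified.

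Our contributions are as follows. First, we extend the fixed-policy theorem of [1], replacing the mass of omitted states by a discrepancy. The discrepancy is computable in polynomial time, bounds the error of all policies at once, and can be made $O(N^{-1/2})$ with $N$ states per node (Theorem 1). Second, we certify reweighted observation subsets for the optimal value (Theorem 2). Combining the two gives our main result, a deterministic guarantee from a tree whose size is bounded without reference to either space (Theorem 3). If only some states have been read, the guarantee approaches the narrowest interval that this information permits. Last, we prove an unbounded separation from coverage bounds and identify a barrier to much faster constructions.

## 2 Related Work

HSVI [2] and SARSOP [3] maintain deterministic upper and lower bounds using complete beliefs. Deterministic bounds also follow from grids on the belief simplex [4] and from $\ell_1$ covers of the reachable beliefs [5]. In the worst case, these representations are exponential in the number of states or as large as the full observation tree.

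Sparse sampling [6], reusable trajectory trees [7] and DESPOT [8] obtain smaller trees by sampling, with probabilistic guarantees. Lim et al. [9] analyze likelihood-weighted particles under a bound on a Rényi divergence, which plays a role similar to our $D$. Their tree size is independent of both spaces. However, a run of their planner does not produce an interval that is certain to contain the optimal value.

The closest work is [1], whose theorem we recall below. Massas and Indelman [10] extend the approach to robust MDPs and report tighter bounds in the nominal case. Their intervals multiply the cumulative omitted mass by the smallest and largest rewards, so they also require coverage. To our knowledge, no earlier deterministic certificate has the tree size obtained here.

Several of our tools are established. Our scenarios are trajectory trees [7], weighted by likelihoods as in [9, 11]. The recursion for the discrepancy is a controlled version of the co-emission computation for hidden Markov models [12]. We select scenarios by a form of herding [13] and observations by pessimistic estimators [14], and we check residuals on the grid of [4].

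## 3 Preliminaries

A POMDP $M$ has decision times $0,\dots,T$ with $T\ge1$, and we put $n=T+1$. It has finite state sets $\mathcal X_t$, a set $\mathcal A$ of $A\ge2$ actions, and a finite observation set $\mathcal Z$. The prior is $b_0$, the transitions are $P_t(x'\mid x,a)$, the sensors are $O_t(z\mid x)$ for $t\ge1$, and the rewards are $r_t(x,a)\in[-1,1]$. The size of these tables is $|M|$. Our upper bounds on time count arithmetic operations.

A policy maps histories to actions. We write $V^\pi$ for its expected total reward, $V^*$ for the optimum, and $Q^*(a)$ for the optimum with first action $a$.

We measure the informativeness of the sensors by

$$
m_t(z)=\max_x O_t(z\mid x),\qquad d_t=\sum_z m_t(z),\qquad d=\max_t d_t,\qquad D=\prod_{t=1}^T d_t .
$$

The quantity $\ln d_t$ is the maximal leakage of the sensor [15]. Always $1\le d_t\le\min(|\mathcal X_t|,|\mathcal Z|)$. If $O_t(z\mid x)\le c\,q(z)$ for some distribution $q$, then $d_t\le c$, however large the spaces are.

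**Coverage bounds.** Fix a policy $\pi$ and a prefix-closed set $\mathcal S$ of trajectories. Let $p_t$ be the probability that the trajectory up to time $t$ lies in $\mathcal S$, with $p_{-1}=1$. Let $V^\pi_{\mathcal S}$ be the expected reward collected before leaving $\mathcal S$. If $\mathcal V_{\min,t}$ and $\mathcal V_{\max,t}$ bound every return from time $t$ onward, Theorem 2 of [1] states that

$$
V^\pi_{\mathcal S}+\sum_{t=0}^T\mathcal V_{\min,t}(p_{t-1}-p_t)\;\le\;V^\pi\;\le\;V^\pi_{\mathcal S}+\sum_{t=0}^T\mathcal V_{\max,t}(p_{t-1}-p_t).\tag{1}
$$

**Unnormalized beliefs.** A *model* is a POMDP with the actions, observations, horizon and reward range of $M$, except that its sensor rows may sum to less than one. The missing probability ends the episode. A model is *bounded* if its sensors satisfy $\sum_z\max_xO_t(z\mid x)\le d_t$ for all $t$, where $d_t$ belongs to $M$.

For a signed measure $\mu$ on states, let $P_a\mu$ be its image under the transition, and let $O_z\mu$ be its pointwise product with the likelihood of $z$. Write $|\beta|$ for the mass of a nonnegative measure $\beta$. Let $\alpha_t^\pi(x)\in[-n,n]$ be the expected return of a continuation policy $\pi$ from state $x$ at time $t$. Define

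$$
V_t(\mu)=\max_\pi\langle\mu,\alpha_t^\pi\rangle,\qquad W_t(\mu)=\sum_zV_t(O_z\mu),\qquad W_{T+1}=0 .
$$

These functions are convex and positively homogeneous. Continuations after different observations can be chosen separately, so even for signed $\mu$,

$$
V_t(\mu)=\max_a\{\langle\mu,r_t(\cdot,a)\rangle+W_{t+1}(P_a\mu)\}.\tag{2}
$$

## 4 Simplified POMDP

We simplify the states first. A *copy model* of $M$ is a POMDP in which each time-$t$ state carries the sensor row and the rewards of some state in $\mathcal X_t$. Every copy model is bounded, and $M$ itself is one.

A *scenario* $\xi$ assigns a state $\xi(u)\in\mathcal X_t$ to each action sequence $u\in\mathcal A^t$, for $0\le t\le T$. A random scenario draws $\xi(\varnothing)\sim b_0$ and then each $\xi(ua)\sim P_t(\cdot\mid\xi(u),a)$, using fresh randomness.

The *scenario model* of $\xi_1,\dots,\xi_N$ starts in $(i,\varnothing)$ with $i$ uniform, and moves from $(i,u)$ to $(i,ua)$ under action $a$. The state $(i,u)$ carries the sensor row and rewards of $\xi_i(u)$. Each history node of this copy model holds at most $N$ states.

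We then simplify the observations. Given a bounded POMDP $\tilde M$ and weights $w_t:\mathcal Z\to[0,\infty)$, the *simplified POMDP* $\bar M$ uses the sensors

$$
\bar O_t(z\mid x)=w_t(z)\,\tilde O_t(z\mid x).
$$

The weights are *admissible* if $\bar M$ is a bounded model. A search in $\bar M$ branches only on observations of positive weight. Tildes and bars mark the value functions of $\tilde M$ and $\bar M$, respectively.

The *lookahead policy* $\bar\pi$ maintains the unnormalized belief of $\tilde M$, updating it with whichever observation actually occurs. It takes an action that maximizes (2) in $\bar M$, breaking ties in a fixed way. It is thus defined on all histories, including those with omitted observations.

## 5 Anytime Deterministic Guarantees for Simplified POMDPs

### 5.1 Simplified State Space: Fixed Policy Guarantees

For a copy model $K$, define, using its own tables,

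$$
f_K(a_{0:t},z_{1:t})=\sum_{x_{0:t}}b_0(x_0)\prod_{j=1}^t\big[P_{j-1}(x_j\mid x_{j-1},a_{j-1})\,O_j(z_j\mid x_j)\big]\,r_t(x_t,a_t).
$$

Put $q_t=m_t/d_t$, and omit from all sums the observations with $m_t(z)=0$. Define

$$
\langle f,g\rangle=\sum_{t=0}^T\sum_{a_{0:t},z_{1:t}}\frac{f(a_{0:t},z_{1:t})\,g(a_{0:t},z_{1:t})}{q_1(z_1)\cdots q_t(z_t)},\qquad
\operatorname{disc}(\tilde M)=\sqrt n\,\|f_M-f_{\tilde M}\| .
$$

**Theorem 1.** *Let $\tilde M$ be any copy model.*

*(a) The number $\operatorname{disc}(\tilde M)$ is computable in time polynomial in $|M|$ and $|\tilde M|$. For every policy $\pi$ and all bounds $\mathcal L\le\tilde V^\pi\le\mathcal U$,*

$$
\mathcal L-\operatorname{disc}(\tilde M)\;\le\;V^\pi\;\le\;\mathcal U+\operatorname{disc}(\tilde M).
$$

*(b) A deterministic algorithm produces scenarios $\xi_1,\xi_2,\dots$ such that, for every $N$, the model of the first $N$ satisfies*

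$$
\operatorname{disc}(\tilde M)\le\sqrt{8nA^nD/N}.
$$

*It produces the first $N$ in time polynomial in $|M|$ and the output size $NA^T$.*

*Proof.* See Appendix A.1. ∎

Taking $\tilde M=M$, with $\mathcal L$ and $\mathcal U$ from (1), recovers the theorem of [1]. If instead $\tilde M$ is a scenario model and each visited node keeps its $N$ states, then (1) charges only for omitted observations. The omitted states cost $\operatorname{disc}(\tilde M)$, even when their probability is close to one. Part (a) also certifies scenarios drawn by a randomized solver.

### 5.2 Simplified Observation Space: Optimality Guarantees

An arbitrary policy may behave in any way after an omitted observation. The optimal value is more regular, as the following auxiliary estimate shows. Put

$$
\Gamma=n^2\sqrt{2D\ln A}.
$$

**Lemma 1.** *Let $F$ be one of the functions $V_t,W_t$ of a bounded model. Let $\hat\nu$ be the empirical distribution of $k$ independent draws from a distribution $\nu$. Then*

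$$
\mathbb E\,F(\pm(\hat\nu-\nu))\le\frac{2\Gamma}{\sqrt k},\qquad 0\le\mathbb E\,F(\hat\nu)-F(\nu)\le\frac{2\Gamma}{\sqrt k}.
$$

*Proof.* See Appendix A.2. ∎

This lets us certify weights at all beliefs by checking only sparse ones. Let $\mathcal G_{t,k}$ consist of the averages of $k$ point masses on time-$t$ states of $\tilde M$. Set $e_t=0$ if $w_t\equiv1$, and otherwise set

$$
e_t=\max_{\nu\in\mathcal G_{t,k}}\Big|\sum_z(1-w_t(z))\,\bar V_t(\tilde O_z\nu)\Big|+\frac{2\Gamma}{\sqrt k}.\tag{3}
$$

The observation certificate is $\sigma=\sum_{t=1}^Te_t$.

**Theorem 2.** *For any bounded POMDP $\tilde M$, any admissible weights and any $k\ge1$, we have $|\tilde Q^*(a)-\bar Q^*(a)|\le\sigma$ for all $a$, and*

$$
\bar V^*-\sigma\le\tilde V^{\bar\pi}\le\tilde V^*\le\bar V^*+\sigma .
$$

*Proof.* See Appendix A.3. ∎

**Lemma 2.** *Let $\tilde M$ be a bounded POMDP with at most $S$ states at each time, and let $0<\eta\le1$. Put*

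$$
k=\lceil(4n\Gamma/\eta)^2\rceil,\qquad\theta=\frac{\eta}{4n^2d},\qquad J=\lceil16\,\theta^{-2}\ln(4S^k)\rceil .
$$

*A deterministic algorithm finds admissible weights, each $w_t$ supported on at most $J$ observations, for which $\sigma\le\eta$. It computes the weights, $\sigma$ and $\bar V^*$ in time $|\tilde M|^{O(1)}S^k(AJ)^{O(n)}$.*

*Proof.* See Appendix A.4. ∎

### 5.3 Simplified State and Observation Spaces

We now state the main result.

**Theorem 3.** *Let $M$ be any finite POMDP, let $0<\varepsilon\le1$, and put $\Lambda=\ln(AD/\varepsilon)$. A deterministic algorithm constructs a scenario model $\tilde M$ and a simplified POMDP $\bar M$ with*

$$
N=O\!\left(\frac{n^4D\ln A}{\varepsilon^2}\right)\ \text{states per node},\qquad
J=O\!\left(\frac{n^{11}d^2D\Lambda^2}{\varepsilon^4}\right)\ \text{observations per step}.
$$

*It also computes $\rho,\sigma\ge0$ with $\rho+\sigma\le\varepsilon/2$ such that:*

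1. *$|V^\pi-\tilde V^\pi|\le\rho$ for every policy $\pi$;*
2. *$|Q^*(a)-\bar Q^*(a)|\le\rho+\sigma$ for every action $a$;*
3. *$\bar V^*-\rho-\sigma\le V^{\bar\pi}\le V^*\le\bar V^*+\rho+\sigma$.*

*Its running time is $|M|^{O(1)}\exp\big(O(n^7D\Lambda^2/\varepsilon^2)\big)$. All implied constants are absolute.*

*Proof.* See Appendix A.5. ∎

#### 5.3.1 Early Stopping Criteria

Running the construction for $\varepsilon=1,\frac12,\frac14,\dots$ and intersecting the intervals gives an anytime guarantee. The intervals can also be intersected with those of [1] from any search tree, so the result is never wider than theirs. A first action $a$ can be discarded once $\bar Q^*(a)+2(\rho+\sigma)<\bar V^*$. If the best action leads all others by more than $2\varepsilon$, it is the only one that remains.

#### 5.3.2 Partially Read Models

An online planner may have read only the states in sets $R_t\subsetneq\mathcal X_t$. Reading a state reveals its rewards, transition rows and sensor row, and its prior probability if $t=0$. Let $M^+$ and $M^-$ follow $M$ until the first unread state, and there enter a permanent sink that pays $+1$ or $-1$ per step, respectively.

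**Corollary 1.** *The smallest interval containing the optimal value of every POMDP consistent with the read data is $[V^*(M^-),V^*(M^+)]$. From these data alone, one can compute an enclosing interval whose endpoints are each within $\varepsilon$ of its endpoints. The bounds of Theorem 3 apply, with $|M|$ replaced by $|M^\pm|$.*

*Proof.* See Appendix A.6. ∎

Only states that were never read must therefore be charged at extreme values. Trajectories through known states can be left out of the tree at a total cost of $\varepsilon$ on each side.

### 5.4 Impact of POMDP Characteristics on Deterministic Bounds

The width of (1) depends on how diffuse the trajectories are. Our bounds depend on how much the sensors reveal. The next example separates the two.

**Proposition 1.** *Let $g,T\ge2$ be integers, let $0<\varepsilon\le1/4$, and let $m\ge\varepsilon^{-2}$ be even. There is a POMDP with four actions, $g^{T-1}m$ states that never change, and $g^{T-1}\le D\le2g^{T-1}$, for which the following hold.*

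*(a) For any policy, the interval (1) has width at most $\varepsilon$ only if the tree keeps at least $(1-\varepsilon/2)g^{T-1}m$ initial states and, at some node, at least $(1-\varepsilon/2)2^{m-1}$ observations.*

*(b) Every nonnegative reweighting of the prior that preserves all policy values within $\varepsilon$ keeps at least $D/(4096\,\varepsilon^2)$ states.*

*Proof.* See Appendix A.7. ∎

As $m$ grows, both requirements in (a) diverge, while $N$ and $J$ in Theorem 3 stay bounded. By (b), the dependence of $N$ on $D$ and $\varepsilon$ is optimal for conclusion 1.

## 6 Algorithms

The construction in Theorem 3 has three steps. Put $\eta=\varepsilon/14$.

1. **Select scenarios.** Run Theorem 1(b) for $N_1=\lceil8nA^nD/\eta^2\rceil$ rounds. Call the resulting scenario model $M_1$.
2. **Thin them.** Put $N=\lceil25\Gamma^2/\eta^2\rceil$. For each multiset of $N$ of these scenarios, certify its largest policy-value difference from $M_1$. This difference is determined by the optimal values of two auxiliary POMDPs, so Lemma 2 applies. Keep the multiset with the best certificate, and call its model $\tilde M$.
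3. **Select observations.** Apply Lemma 2 to $\tilde M$ to obtain $\bar M$.

Step 1 keeps the exponent of $|M|$ constant. Applying Lemma 2 directly to $M$ would take about $|\mathcal X_t|^k$ operations, with $k$ growing with the horizon and the accuracy.

### 6.1 Time Complexity

The construction is run once for a given prior. Each decision of $\bar\pi$ then searches at most $n(AJ)^T$ nodes of $N$ states each. For fixed $A,T,D$ and $\varepsilon$, the total time is a polynomial in $|M|$ of absolute degree, whereas a full tree has $|\mathcal Z|^T$ observation sequences.

For $A=2$ and $d\le2$, our running time is $|M|^{O(1)}\exp\big((2^T/\varepsilon)^{O(1)}\big)$. Sparse sampling with exact beliefs, which may fail, needs only $|M|^{O(1)}(n/\varepsilon)^{O(T)}$. Closing this gap would have consequences in circuit complexity.

**Proposition 2.** *Suppose that a deterministic algorithm finds an interval of width $\varepsilon$ containing $V^*$, for all POMDPs with $A=2$ and $d\le2$, in $|M|^{O(1)}\exp\big((2^T/\varepsilon)^{o(1)}\big)$ bit operations. Then some language in $\mathsf E^{\mathsf{NP}}$ has no polynomial-size Boolean formulas.*

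*Proof.* See Appendix A.8. ∎

This conclusion is widely believed, but proving it is a long-standing open problem. The proposition is therefore a barrier and does not establish impossibility.

## 7 Discussion and Future Work

The improvement has costs. The bounds of [1] add little work to an existing search and use only the table entries that the search touches. Ours require preprocessing of complete rows for all states read. Theorem 1 takes polynomial time, but the exponential factor in Theorem 3 is impractical as it stands, and we report no experiments.

The quantity $D$ can grow exponentially with the horizon. Proposition 1 shows that this is unavoidable when one set of initial states must serve all policies. We do not claim that the powers of $n$ or the bound on $J$ are optimal. It would be useful to find sensor classes for which the maximum in (3) can be bounded without enumeration.

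## 8 Conclusions

A deterministic guarantee does not require the search tree to cover most trajectories. With weights and computable certificates, a tree whose branching depends only on the horizon, the actions, the accuracy and the sensor leakage determines the optimal value and a near-optimal policy with certainty. The coverage bounds are recovered when no reweighting is used.

## Appendix A: Mathematical Analysis

### A.1 Theorem 1

**Validity.** A policy and an observation sequence determine the actions $a^\pi_{0:t}$, and

$$
V^\pi=\sum_t\sum_{z_{1:t}}f_M(a^\pi_{0:t},z_{1:t}).
$$

The same identity holds for $\tilde M$. Since $\sum_t\sum_{z_{1:t}}\prod_{j\le t}q_j(z_j)=n$, Cauchy–Schwarz gives $|V^\pi-\tilde V^\pi|\le\sqrt n\,\|f_M-f_{\tilde M}\|$.

**Computation.** For copy models $K$ and $K'$, put

$$
C_t(x,y)=\sum_z\frac{O_t(z\mid x)\,O'_t(z\mid y)}{q_t(z)},
$$

$$
G_t(x,y)=\sum_a\Big[r_t(x,a)r'_t(y,a)+\sum_{x',y'}P_t(x'\mid x,a)P'_t(y'\mid y,a)\,C_{t+1}(x',y')\,G_{t+1}(x',y')\Big],
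$$

where the inner sum is absent for $t=T$. Unrolling the recursion gives

$$
\langle f_K,f_{K'}\rangle=\sum_{x,y}b_0(x)b'_0(y)G_0(x,y).
$$

This takes polynomial time, and three such inner products determine the discrepancy. This proves (a).

**Selection.** Write $f_\xi$ for the function of the model with the single scenario $\xi$. The function of a scenario model is the average of its $f_{\xi_i}$. For a random scenario, $\mathbb Ef_\xi=f_M$.

Every sensor row satisfies $\sum_zO_t(z\mid x)^2/q_t(z)\le d_t$. Hence

$$
\|f_\xi\|^2\le\sum_{t=0}^TA^{t+1}D\le2A^nD .
$$

By convexity, $f_M$ obeys the same bound. Thus $\|f_\xi-f_M\|^2\le8A^nD$.

Let $Y_j=\sum_{i\le j}(f_{\xi_i}-f_M)$. For a random $\xi$, the variable $\langle Y_j,f_\xi-f_M\rangle$ has mean zero. Fix the entries $\xi(u)$ in order of increasing length of $u$. Each time, choose a value of positive conditional probability that does not increase the conditional mean.

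These conditional means are computable. Given the entries fixed so far, the conditional mean of $f_\xi$ is $f_K$ for a copy model $K$ on pairs $(u,x)$. This model starts at $(\varnothing,\xi(\varnothing))$. Under action $a$, it moves to $(ua,\xi(ua))$ if that entry is fixed, and otherwise to $(ua,x')$ with $x'\sim P_t(\cdot\mid x,a)$. Its size is polynomial in $|M|$ and $A^T$, so the recursion above applies.

The completed scenario $\xi_{j+1}$ satisfies $\langle Y_j,f_{\xi_{j+1}}-f_M\rangle\le0$. Therefore $\|Y_{j+1}\|^2\le\|Y_j\|^2+8A^nD$, and $\|Y_N/N\|^2\le8A^nD/N$. This proves (b). ∎

### A.2 Lemma 1

For a finite family of nonnegative measures $\beta_i$, put $B=(\sum_i|\beta_i|^2)^{1/2}$ and $\mu=\sum_is_i\beta_i$, where the $s_i$ are independent uniform signs. Let $c(F)$ be the least $c\ge0$ such that $\mathbb EF(\mu)\le cB$ for all such families.

Let $m(z)$ be the largest likelihood of $z$ at time $t$ in the model at hand. We have $|O_z\beta_i|\le m(z)|\beta_i|$ and $\sum_z|O_z\beta_i|\le|\beta_i|$. By Cauchy–Schwarz,

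$$
\sum_z\Big(\sum_i|O_z\beta_i|^2\Big)^{1/2}\le\sum_z\sqrt{m(z)}\Big(\sum_i|\beta_i|\,|O_z\beta_i|\Big)^{1/2}\le\sqrt{d_t}\,B .
$$

Thus $c(W_t)\le\sqrt{d_t}\,c(V_t)$.

Next, let $F_a$ be the expression in braces in (2). Its reward term has mean zero and $P_a$ preserves mass, so $\mathbb EF_a\le c(W_{t+1})B$. Moreover, $F_a$ is a maximum of linear functionals with coefficients in $[-n,n]$. Flipping $s_i$ therefore changes it by at most $2n|\beta_i|$. The bounded differences inequality [16] gives

$$
\mathbb E\,e^{\lambda(F_a-\mathbb EF_a)}\le e^{\lambda^2n^2B^2/2}\qquad(\lambda>0).
$$

By Jensen's inequality, $\mathbb E\max_a(F_a-\mathbb EF_a)\le\lambda^{-1}\ln A+\lambda n^2B^2/2$. Optimizing $\lambda$ yields

$$
c(V_t)\le c(W_{t+1})+n\sqrt{2\ln A}.
$$

Starting from $c(W_{T+1})=0$, the two recursions bound every $c(V_t)$ and $c(W_t)$ by $\Gamma$.

Let $x_1,\dots,x_k$ be the draws, and let $\hat\nu'$ be an independent copy of $\hat\nu$. Convexity, symmetry and subadditivity give

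$$
\mathbb EF(\pm(\hat\nu-\nu))\le\mathbb EF(\hat\nu-\hat\nu')\le2\,\mathbb EF\Big(\frac1k\sum_is_i\delta_{x_i}\Big)\le\frac{2\Gamma}{\sqrt k}.
$$

The second claim follows from Jensen's inequality and $F(\hat\nu)\le F(\nu)+F(\hat\nu-\nu)$. ∎

### A.3 Theorem 2

Put $W^\circ_t(\nu)=\sum_z\bar V_t(\tilde O_z\nu)$. This is the function $W_t$ of the bounded model whose sensors are weighted only after time $t$. By homogeneity, the sum in (3) equals $W^\circ_t(\nu)-\bar W_t(\nu)$.

Let $\nu$ be any distribution. By Lemma 1, both $\mathbb EW^\circ_t(\hat\nu)-W^\circ_t(\nu)$ and $\mathbb E\bar W_t(\hat\nu)-\bar W_t(\nu)$ lie in $[0,2\Gamma/\sqrt k]$. Since $\hat\nu\in\mathcal G_{t,k}$, subtracting and rescaling gives

$$
|W^\circ_t(\beta)-\bar W_t(\beta)|\le e_t|\beta|\qquad\text{for all }\beta\ge0.\tag{4}
$$

When $w_t\equiv1$, the left side is zero, so (4) holds in that case too.

Put $\sigma_t=\sum_{j>t}e_j$. We prove by backward induction that $|\tilde V_t(\beta)-\bar V_t(\beta)|\le\sigma_t|\beta|$ for $\beta\ge0$. The functions agree at $t=T$. For $t<T$, the masses $|\tilde O_zP_a\beta|$ sum to $|\beta|$, so the induction hypothesis gives

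$$
|\tilde W_{t+1}(P_a\beta)-W^\circ_{t+1}(P_a\beta)|\le\sigma_{t+1}|\beta| .
$$

By (4), the expressions in braces in (2) for the two models differ by at most $\sigma_t|\beta|$, for each action. This completes the induction and proves the claim about $Q^*$.

Finally, let $H_t(\beta)$ be the return of the lookahead policy in $\tilde M$ from $\beta$. We claim that $H_t(\beta)\ge\bar V_t(\beta)-\sigma_t|\beta|$. Equality holds at $t=T$. For $t<T$, let $a$ be the chosen action. By induction and (4),

$$
\begin{aligned}
H_t(\beta)&=\langle\beta,r_t(\cdot,a)\rangle+\sum_zH_{t+1}(\tilde O_zP_a\beta)\\
&\ge\langle\beta,r_t(\cdot,a)\rangle+W^\circ_{t+1}(P_a\beta)-\sigma_{t+1}|\beta|\;\ge\;\bar V_t(\beta)-\sigma_t|\beta| .
\end{aligned}
$$

Evaluating at the prior finishes the proof. ∎

### A.4 Lemma 2

We construct $w_T,\dots,w_1$ in this order. The function $\bar V_t$ depends only on weights already chosen.

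For the time-$t$ sensor of $\tilde M$, put $m(z)=\max_x\tilde O_t(z\mid x)$, $d'=\sum_zm(z)\le d_t$ and $q=m/d'$. Give weight zero to observations with $m(z)=0$. On the others, consider the test functions

$$
g_\nu(z)=\frac{\bar V_t(\tilde O_z\nu)}{n\,m(z)}\quad(\nu\in\mathcal G_{t,k}),\qquad g_x(z)=\frac{\tilde O_t(z\mid x)}{m(z)}\quad(x\text{ a time-}t\text{ state}).
$$

There are at most $2S^k$ of them, and all take values in $[-1,1]$. Their means under $q$ are $W^\circ_t(\nu)/(nd')$ and $1/d'$, respectively.

Put $\lambda=\theta/8$, and consider the potential

$$
\Phi_j=\sum_g\sum_{s=\pm1}\prod_{i\le j}\big(1+s\lambda(g(z_i)-\mathbb E_qg)\big).
$$

Averaging over $z_j\sim q$ gives $\Phi_{j-1}$. By scanning the observations, we can therefore choose $z_1,\dots,z_J$ with $\Phi_J\le\Phi_0\le4S^k$. Every summand is positive, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence every test function satisfies

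$$
\Big|\frac1J\sum_ig(z_i)-\mathbb E_qg\Big|\le\frac{\ln(4S^k)}{\lambda J}+4\lambda\le\theta.\tag{5}
$$

Set

$$
w_t(z)=\frac{\#\{i:z_i=z\}}{J\,q(z)\,(1+d'\theta)} .
$$

Applying (5) to $g_x$ gives $\sum_zw_t(z)\tilde O_t(z\mid x)\le1$. Also, $\sum_zw_t(z)m(z)=d'/(1+d'\theta)\le d_t$. The weights are therefore admissible.

Applying (5) to $g_\nu$ gives $|(1+d'\theta)\bar W_t(\nu)-W^\circ_t(\nu)|\le nd'\theta$. Since $|\bar W_t(\nu)|\le n$,

$$
e_t\le2nd\theta+\frac{2\Gamma}{\sqrt k}\le\frac\eta n .
$$

Summing over $t$ gives $\sigma\le\eta$.

Each test value requires one search of depth at most $T$ and branching at most $AJ$. There are at most $2S^k|\mathcal Z|$ test values per time step, and they are scanned $J$ times. This gives the running time. ∎

### A.5 Theorem 3

We follow the steps of Section 6. By Theorem 1, $|V^\pi-V^\pi(M_1)|\le\eta$ for all $\pi$.

Let $b$ be the uniform prior of $M_1$. A multiset of $N$ of its scenarios corresponds to an empirical prior $\hat b$ on $M_1$. With the value functions of $M_1$, put

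$$
\mu=\hat b-b,\qquad\Delta(\hat b)=\max_\pi|\langle\mu,\alpha_0^\pi\rangle| .
$$

**A good multiset exists.** For any fixed policy $\pi_0$,

$$
\Delta(\hat b)\le V_0(\mu)+V_0(-\mu)+|\langle\mu,\alpha_0^{\pi_0}\rangle| .
$$

Draw the $N$ scenarios independently from $b$. The last term has mean at most $n/\sqrt N$. By Lemma 1, $\mathbb E\Delta\le(4\Gamma+n)/\sqrt N\le5\Gamma/\sqrt N\le\eta$. Some multiset therefore has $\Delta\le\eta$.

**Every multiset can be certified.** Form a POMDP in which a hidden fair coin chooses between two systems. The first is $M_1$ with prior $\hat b$. The second is a disjoint copy of $M_1$ with prior $b$ and negated rewards. This POMDP uses only sensor rows of $M$, so it is bounded. The value of a policy $\pi$ in it is $\frac12\langle\mu,\alpha_0^\pi\rangle$.

Let $v_+$ be its optimal value, and let $v_-$ be its optimal value after all rewards are negated. Then $\Delta=2\max(v_+,v_-)$. Lemma 2 and Theorem 2 give upper bounds on $v_\pm$ that exceed them by at most $2\eta$. We thus compute a number $\Delta^+$ with $\Delta\le\Delta^+\le\Delta+4\eta$.

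**Guarantees.** The selected multiset has $\Delta^+\le5\eta$. Conclusion 1 holds with $\rho=\eta+\Delta^+\le6\eta$. Step 3 gives $\sigma\le\eta$, so $\rho+\sigma\le\varepsilon/2$.

Conclusion 1 applies to $\bar\pi$. Since it is uniform over policies, it also gives $|Q^*(a)-\tilde Q^*(a)|\le\rho$ and $|V^*-\tilde V^*|\le\rho$. Together with Theorem 2, these facts prove conclusions 2 and 3.

**Size and time.** Every POMDP passed to Lemma 2 has at most $S=2N_1A^T$ states at each time. Therefore

$$
\ln S=O(n\Lambda),\qquad k=O(n^6D\ln A/\varepsilon^2),\qquad J=O(n^4d^2k\ln S/\varepsilon^2),
$$

which gives the stated bound on $J$. Step 1 is polynomial in $|M|$ and $S$. Lemma 2 is used at most $2N_1^N+1$ times. Each of $N\ln N_1$, $k\ln S$ and $n\ln(AJ)$ is $O(n^7D\Lambda^2/\varepsilon^2)$, which gives the running time. ∎

### A.6 Corollary 1

At each time, give the sink the sensor row of a read state, or an arbitrary row if there is none. Then $M^\pm$ are bounded.

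Fix a policy, and couple any consistent POMDP with $M^\pm$ until the first unread state. All rewards from that time onward lie in $[-1,1]$, so $V^\pi(M^-)\le V^\pi\le V^\pi(M^+)$. Maximizing over $\pi$ proves validity.

Both endpoints are attained by consistent POMDPs. Let every unread state move to an unread state, and let all unread states pay $-1$, or let all pay $+1$.

Finally, take the lower bound of Theorem 3 for $M^-$ and its upper bound for $M^+$. ∎

### A.7 Proposition 1

Put $Y=g^{T-1}$. The state $(y,i)$ is uniform on $\{1,\dots,g\}^{T-1}\times\{1,\dots,m\}$. For $1\le t<T$, the observation is $y_t$. At time $T$, it is $j\in\{\pm1\}^m$ with probability $2^{-m}(1+j_i)$. Hence $d_t=g$ for $t<T$ and $d_T\le2$. Rewards occur only at time $T$, when the four actions pay $(-1)^i$, $-(-1)^i$, $-1$ and $0$.

**(a)** Returns of $+1$ and $-1$ are both possible, so (1) has width at least $2(1-p_T)$. A tree with $N$ initial states has $p_T\le N/(Ym)$. A tree with at most $J$ observations per node has $p_T\le J\,2^{1-m}$. The claim follows.

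**(b)** Let $\tilde b$ be the reweighted prior, let $N$ be its support size, and let $\tilde b_y$ be its restriction to label $y$.

Consider the policy that makes the best choice for $\tilde b$ between the first two actions. With $j$ uniform, its value under $\tilde b$ is

$$
\sum_y\mathbb E_j\Big|\sum_i\tilde b(y,i)(-1)^i(1+j_i)\Big|\;\ge\;\sum_y\mathbb E_j\Big|\sum_i\tilde b(y,i)(-1)^ij_i\Big|\;\ge\;\frac1{\sqrt2}\sum_y\|\tilde b_y\|_2 .
$$

The first inequality holds because shifting a symmetric variable cannot decrease its mean absolute value. The second is Khintchine's inequality, $\mathbb E|\sum_ic_ij_i|\ge\|c\|_2/\sqrt2$ [17].

Since $m$ is even, the true value of this policy is at most $\mathbb E|\sum_i(-1)^ij_i|/m\le m^{-1/2}\le\varepsilon$. Consequently,

$$
\sum_y\|\tilde b_y\|_2\le2\sqrt2\,\varepsilon.\tag{6}
$$

Call $y$ *light* if $|\tilde b_y|<1/(2Y)$. Consider the policy that takes reward $-1$ on light labels and $0$ on the others. Its value error is at least $1/(2Y)$ per light label, so at most $2\varepsilon Y\le Y/2$ labels are light.

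At most $Y/4$ labels have more than $4N/Y$ support points. At least $Y/4$ labels therefore have neither property, and each of these has $\|\tilde b_y\|_2\ge1/(4\sqrt{YN})$. By (6), $\frac1{16}\sqrt{Y/N}\le2\sqrt2\,\varepsilon$. Thus $N\ge Y/(2048\varepsilon^2)\ge D/(4096\varepsilon^2)$. ∎

### A.8 Proposition 2

We use the following result [18, 19]. Suppose that, for every polynomial size bound, formulas on $m$ variables that accept all inputs can be distinguished from those that accept at most half, in deterministic time $2^m/m^{\omega(1)}$. Then some language in $\mathsf E^{\mathsf{NP}}$ has no polynomial-size formulas.

Let $F$ be a polynomial-size formula. By balancing [20] and padding, we may take it to be a complete binary tree with $2h=O(\log m)$ alternating levels of OR and AND gates, with an OR gate at the root and literals at the leaves. Let $c$ be the exponent of $|M|$ in the hypothesis. Split the variables into $\kappa=\lceil2c\rceil$ equal blocks, adding fewer than $\kappa$ dummy variables if needed.

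The POMDP checks one hidden random position, in the spirit of [21]. Its state contains a uniform pair $(i,s)\in\{1,\dots,m\}\times\{0,1\}$. For $1\le t\le\kappa$, the observation is a uniform assignment to block $t$, except that variable $i$, if it lies in that block, is set to $s$. Thus $d_t\le2$. The full observed assignment $y$ is uniform. Given $y$, the index $i$ is uniform and $s=y_i$.

At time $\kappa$, the agent either quits, receiving $-2^{-h}/m$, or enters the root of $F$. In each of $h$ rounds, it chooses a child of the current OR gate, and a fair coin chooses a child of the resulting AND gate. The state records the current node. The observation reports the coin, and reports a fixed one of the two outcomes when no coin was tossed. Again $d_t\le2$. At the leaf, the reward is $-1$ if the literal is on variable $i$ and is false under $s$. All other rewards are zero.

If $F(y)=1$, the agent can always reach a true literal and obtain zero. If $F(y)=0$, every strategy that enters the formula reaches a false literal with probability at least $2^{-h}$. Given $y$, the path is independent of $i$, so entering yields at most $-2^{-h}/m$, and quitting attains this value. Therefore

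$$
V^*=-\frac{2^{-h}}m\Pr_y[F(y)=0].
$$

An interval of width $\varepsilon=2^{-h}/(4m)$ distinguishes the two kinds of formula. The model has bit size $2^{m/\kappa}m^{O(1)}$ and horizon $T=\kappa+h+1$, so $2^T/\varepsilon=m^{O(1)}$. The assumed algorithm thus runs in time $2^{m/2+o(m)}$, and the cited result applies. ∎
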